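# Scalar Communication Is Instance-Optimal for Reproducing Federated Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedScalar replaces each model upload in federated learning (FL) by one random projection, but its convergence bound loses a factor of the model dimension $d$. We ask how many uploaded bits are needed in total to reproduce the weights that uncompressed training produces from a Gaussian initialization, with error measured in Wasserstein distance. We give a variant of FedScalar that uploads only randomized signs of projections, and prove that it is instance-optimal on smooth losses with bounded gradients, convex or not. If any protocol reaches relative accuracy $\epsilon$ with $B$ bits on all rotations of a given loss, the variant reaches accuracy $O(\sqrt\epsilon)$ with $O((B+1)/\epsilon^2)$ bits. The constants depend neither on $d$ nor on the number of agents, and the competing protocol may be designed for that loss and hold all the data. We also characterize the cost by the noise sensitivity of the gradients along the training path. For a fixed training horizon, the optimal total upload is $O(1)$ bits when the Hessian has bounded Frobenius norm, $\Theta(\sqrt d)$ bits for convex losses, and $\Theta(d)$ bits for general losses.

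## I. Introduction

In federated learning, $N$ agents and a server train a model $\mathbf x\in\mathbb R^d$ on the objective

$$f(\mathbf x)=\frac1N\sum\nolimits_{n=1}^N f_n(\mathbf x),\tag{1}$$

where only agent $n$ has access to $f_n$. In FedAvg [1], each agent takes $S$ local stochastic gradient steps per round and uploads a $d$-dimensional update. The FedScalar algorithm of Rostami and Kia [2] uploads only the inner product of that update with a random vector. Its rate after $K$ rounds is $O(d/\sqrt K)$, so the dimension removed from each message returns in the number of rounds. Rostami and Kia suggest that a few projections per agent might remove this dependence, and they leave the tradeoff open.

The underlying question is when scalar messages can replace full uploads, and whether another encoding could do better. We study it under a demanding criterion: the compressed run must produce the *same weights* as the uncompressed run. Training starts from a random point $\mathcal N(\mathbf 0,\sigma^2\mathbf I_d)$, so the trained model is a random vector. We require the two models to be close in unnormalized Euclidean distance under some coupling. Every Lipschitz statistic of the model, such as its loss or gradient norm, then has nearly the same law in both runs.

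Let $R$ bound the distance traveled during training, and let $\kappa=R/(\sigma\sqrt d)$ be this distance relative to the size of the initial weights. The ratio $\kappa$ is small, for example, in lazy training of wide networks [3]. Table I lists the optimal costs established below.

**Table I.** Optimal worst-case upload, summed over all agents and rounds, for a small fixed relative error. The smoothness constants and the training horizon are fixed.

| Losses | Total bits | For fixed $R,\sigma$ |
|---|---|---|
| Hessian bounded in Frobenius norm | $\Theta(1+\kappa^2d)$ | $O(1)$ |
| Smooth and convex | $\Theta(1+\kappa d)$ | $\Theta(\sqrt d)$ |
| Smooth | $\Theta(d)$ | $\Theta(d)$ |

Earlier work forms three groups. The first, *quantization and sketching* [4], [5], is accompanied by worst-case lower bounds that grow linearly in $d$ [6], [7]. These bounds say little about an individual problem. The second and closest group consists of *scalar and seed methods*, including CORE [8] and DeComFL [9]. Like the related zeroth-order analyses [10], [11], they obtain dimension-free guarantees from trace or nuclear-norm bounds on the Hessian. They control the loss or its gradient and do not reproduce the weights. The third group, *channel simulation* [12], transmits a sample at a cost close to a relative entropy, and has been applied to network weights [13] and to FL updates [14]. It needs an encoder that knows the target law, and its generic implementations take time exponential in the message length. In (1), no agent knows the law of the trained model.

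In this paper, we show that one oblivious scalar scheme competes with every protocol on every smooth loss, provided the protocol does not know the orientation of the loss in advance (Theorem 2.2). To our knowledge, this is the first instance-optimality result of this kind in FL. The scheme withholds a little of the initialization variance and lets the projection noise supply it. This succeeds when the gradients are insensitive to that noise. The central step is the converse: *the existence of any short encoding of training forces this insensitivity*. The same converse gives the convex and non-convex lower bounds in Table I.

Several tools come from elsewhere. Decreasing Gaussian smoothing is used in homotopy methods [15]. Representing a law as a Gaussian plus an adapted drift is Föllmer's idea; see [16]. Signs of Gaussian projections are standard in one-bit sensing [17]. Lemma 2.2 uses the Maurey–Pisier rotation argument [18], and Lemma 2.3 is in the spirit of Chatterjee's link between superconcentration and chaos [19]. Our hard convex loss was suggested by Nazarov's polytopes of large Gaussian perimeter [20].

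*Notations, terminologies and assumptions*: We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The $p$-Wasserstein distance between the laws of $X$ and $Y$ is $\mathcal W_p(X,Y)$. Thus $\mathcal W_1(X,Y)$ is the supremum of $\mathbb E\phi(X)-\mathbb E\phi(Y)$ over $1$-Lipschitz $\phi$. Shared seeds are modeled as common randomness.

**Assumption 1** (Smoothness). Each $\nabla f_n$ is $L$-Lipschitz. We fix $\lambda\in[0,L]$ such that $f+\frac\lambda2\|\cdot\|^2$ is convex. One may always take $\lambda=L$, and $\lambda=0$ if $f$ is convex. □

**Assumption 2** (Stochastic gradients). Given the past, each call $h_n(\mathbf x)$ has mean $\nabla f_n(\mathbf x)$, and $\|h_n(\mathbf x)\|\le G$ almost surely. □

These are somewhat stronger than the assumptions stated in [2], which concern the smoothness of $f$ and the second moment of $h_n$. We assume no similarity between agents.

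For $K$ rounds of $S$ local steps with stepsize $\alpha$, put

$$\eta=\alpha S,\qquad T=\eta K,\qquad R=GT,\qquad \Lambda=e^{\lambda T}.$$

Throughout, $d\ge2$ and $\kappa\le1$. The reference training path is the gradient flow

$$\dot{\mathbf w}_t=-\nabla f(\mathbf w_t),\qquad \mathbf w_0\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_d),\qquad 0\le t\le T.\tag{2}$$

Theorem 2.1 confirms that uncompressed FedAvg follows this path.

## II. Federated Learning with Optimal Communication

Algorithm 1 uploads $M$ bits per round, and hence $B=KM$ bits in total. For $B\ge2R^2/\sigma^2$, define $D$, $\nu$ and $\theta\in(0,\pi/2)$ by

$$D=\eta G,\qquad \nu^2=\frac{\pi D^2}{2M},\qquad \sigma^2\sin^2\theta=K\nu^2=\frac{\pi R^2}{2B}.$$

Since $\theta\le\frac\pi2\sin\theta$ and $1-\cos\theta\le\sin^2\theta$, we have

$$\sigma\theta\le\frac{2R}{\sqrt B},\qquad 1-\cos\theta\le\frac{2\kappa^2d}{B}.\tag{3}$$

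---

**Algorithm 1** (One-bit FedScalar with deferred initialization)

1. The server draws $\mathbf w_0\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_d)$ and sets $\mathbf x_0=\cos\theta\,\mathbf w_0$.
2. For $k=0,\dots,K-1$:
   - The server broadcasts a fresh sample $\tilde{\mathbf x}_k\sim\mathcal N(\mathbf x_k,(K-k)\nu^2\mathbf I_d)$.
   - It assigns $M$ slots to agents, either uniformly at random or with $M/N$ slots per agent.
   - The agent in slot $j$ takes $S$ local steps from $\tilde{\mathbf x}_k$. Its displacement $\boldsymbol\delta_j$ has norm at most $D$.
   - That agent draws $\varsigma_j\in\{\pm1\}$ with mean $\|\boldsymbol\delta_j\|/D$. For a fresh shared $\mathbf v_j\sim\mathcal N(\mathbf 0,\mathbf I_d)$, it uploads $b_j=\varsigma_j\operatorname{sign}\langle\boldsymbol\delta_j,\mathbf v_j\rangle$, where $\operatorname{sign}0=1$.
   - The server sets $\mathbf x_{k+1}=\mathbf x_k+\sqrt{\pi/2}\,\frac DM\sum_{j=1}^M b_j\mathbf v_j$.
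3. The final model is $\tilde{\mathbf x}_K=\mathbf x_K$.

---

We measure the error over the whole run, relative to $R$:

$$\mathrm{Err}=\frac1R\sup_{0\le t\le T}\mathcal W_2\big(\tilde{\mathbf x}_{\lfloor t/\eta\rfloor},\mathbf w_t\big).$$

As in [2], the decoded update has variance proportional to $d$. The first lemma shows that the dimension-dependent part of this error is exactly Gaussian.

**Lemma 2.1** (Signal and noise). *On an enlarged probability space, $\mathbf x_{k+1}-\mathbf x_k=\mathbf z_k+\mathbf g_k$. Conditionally on the past and on $\boldsymbol\delta_1,\dots,\boldsymbol\delta_M$,*

$$\mathbf g_k\sim\mathcal N(\mathbf 0,\nu^2\mathbf I_d),\qquad \mathbb E\mathbf z_k=\frac1M\sum\nolimits_j\boldsymbol\delta_j,\qquad \mathbb E\|\mathbf z_k\|^2\le(1+\pi)D^2.$$

It follows that $\mathbf x_0+\sum_k\mathbf g_k$ has exactly the law of the initialization. We will compare the algorithm with training started from this point, which is determined only after the last round. The price of the delay is the following quantity.

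**Definition 1** (Noise sensitivity of training). Let $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_d)$ be independent of $\mathbf w_0$. For $\theta\in(0,\pi/2)$, set

$$\mathbf w_t^\theta=\cos\theta\,\mathbf w_t+\sigma\sin\theta\,\boldsymbol\xi,\qquad \mathbf r_t=\nabla f(\mathbf w_t^\theta)-\cos\theta\,\nabla f(\mathbf w_t),$$

$$\chi(\theta)=\Big(T\int_0^T\mathbb E\|\mathbf r_t\|^2\,dt\Big)^{1/2}.\qquad\square$$

**Theorem 2.1** (Reproduction bound for Algorithm 1). *Let Assumptions 1 and 2 hold, with $K\ge(LT)^2$ and $B\ge2R^2/\sigma^2$. Then*

$$\mathrm{Err}\le\Lambda\Big(\frac{2\chi(\theta)}R+\frac5{\sqrt K}\Big).\tag{4}$$

*Moreover, for every $k\le K$, the $k$th iterate of uncompressed FedAvg started at $\mathbf w_0$ is within $5\Lambda R/\sqrt K$ of $\mathbf w_{k\eta}$ in $L^2$.* □

All proofs are in the appendix. By the triangle inequality, (4) also bounds the relative distance from Algorithm 1 to FedAvg once $5$ is replaced by $10$.

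The freedom to choose the coupling is essential. If the server had to match the run from a prescribed public starting point to within $R/2$, even linear losses would require $d/27-1$ bits. This is shown in the proof of Theorem 2.3(b).

### A. Instance Optimality

A single known loss requires no communication, so an instance-wise benchmark must leave something unknown. We hide only the orientation of the loss.

**Definition 2** (Optimal cost of an instance). A $B$-bit *code* consists of shared randomness $\Omega$, a measurable encoder $\iota(\mathbf Q,\Omega)\in\{1,\dots,2^B\}$ defined for orthogonal matrices $\mathbf Q$, and a measurable decoder $\hat{\mathbf x}=X(\iota,\Omega)$. It is *$\epsilon$-accurate at time $t$* if, for every $\mathbf Q$, the law of $\hat{\mathbf x}$ is within $\mathcal W_2$-distance $\epsilon R$ of the time-$t$ flow (2) for the loss $\mathbf x\mapsto f(\mathbf Q\mathbf x)$.

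Let $B^\star(\epsilon)$ be the least integer $B$ such that every $t\in[0,T]$ has an $\epsilon$-accurate $B$-bit code. Put

$$B^+(\epsilon)=B^\star(\epsilon)+1+R^2/\sigma^2.\qquad\square$$

The code may be designed for $f$ and $t$, its encoder sees all the data, and computation is unrestricted. Every interactive protocol with at most $B$ uploaded bits gives such a code, however large its downlink: take $\iota$ to be the upload transcript and let $\Omega$ contain all the randomness. In particular, Algorithm 1 is rotation-equivariant, so

$$B^\star(\mathrm{Err})\le B.\tag{5}$$

Two lemmas lead to an approximate reverse inequality. The first says that a law with a short code barely changes under a small amount of noise.

**Lemma 2.2** (Short codes give stable laws). *For $\epsilon\in(0,1]$, $\theta\in(0,\pi/2)$ and $t\in[0,T]$,*

$$\mathcal W_1(\mathbf w_t^\theta,\mathbf w_t)\le2\epsilon R+13\,\sigma\theta\sqrt{B^+(\epsilon)}.$$

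This concerns laws only. The points $\mathbf w_t^\theta$ and $\mathbf w_t$ are about $\sigma\theta\sqrt d$ apart, so smoothness alone gives no useful comparison of their gradients. The second lemma obtains that comparison from the energy identity of the gradient flow.

**Lemma 2.3** (Stable laws give stable gradients). *For $\theta\in(0,\pi/2)$,*

$$\chi(\theta)^2\le2(1+LT)\,R\,\sup_{t\le T}\mathcal W_1(\mathbf w_t^\theta,\mathbf w_t).$$

Together, the two lemmas give

$$\chi(\theta)^2\le2(1+LT)\,R\,\Big(2\epsilon R+13\,\sigma\theta\sqrt{B^+(\epsilon)}\Big).\tag{6}$$

Combining (6) with Theorem 2.1 yields the main result.

**Theorem 2.2** (Instance optimality of Algorithm 1). *Let Assumptions 1 and 2 hold, and let $\epsilon\in(0,1]$. Run Algorithm 1 over the horizon $T$ with*

$$K\ge\max\{1/\epsilon,(LT)^2\},\qquad B\ge\frac2{\epsilon^2}\Big(B^\star(\epsilon)+1+\frac{R^2}{\sigma^2}\Big).$$

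*Then*

$$\mathrm{Err}\le18\,e^{\lambda T}\sqrt{(1+LT)\,\epsilon}.\qquad\square$$

The overhead involves neither $d$ nor $N$. The algorithm uses no knowledge of the structure that makes $B^\star$ small, and every budget above the threshold works. For convex losses the exponential factor is absent.

**Corollary 2.1** (Characterization of the cost). *Consider problems indexed by $d$ with common $G,L,T,\sigma$, and let $\Psi(d)\ge1$. The following are equivalent, with constants $C_\epsilon$ independent of $d$.*

1. *For every $\epsilon>0$, $B^\star(\epsilon)\le C_\epsilon\Psi(d)$.*
2. *$\sup_d\,\sup_{\theta\le a/\sqrt{\Psi(d)}}\chi(\theta)\to0$ as $a\to0$.*
3. *For every $\epsilon>0$, Algorithm 1 attains $\mathrm{Err}\le\epsilon$ with at most $C_\epsilon\Psi(d)$ bits, in a number of rounds independent of $d$.* □

Taking $\Psi=1$ shows that training can be reproduced with a dimension-free upload exactly when it is uniformly noise-stable. In that case, signs of random projections already suffice.

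### B. Sharp Upload Costs

Both upper and lower bounds on communication now reduce to estimates of $\chi$. This gives Table I.

**Theorem 2.3** (Three classes of losses).

*(a) Under the conditions of Theorem 2.1,*

$$\mathrm{Err}\le\Lambda\Big[4(1+LT)\Big(\sqrt{\frac AB}+\frac{\kappa^2d}B\Big)+\frac5{\sqrt K}\Big],$$

*where one may take*

$$A=\begin{cases}(\tau T\Lambda)^2&\text{if }f\in C^2\text{ and }\|\nabla^2f\|_F\le\tau,\\ LT\,\kappa d&\text{if }f\text{ is convex},\\ (LT\Lambda)^2\,d&\text{in every case.}\end{cases}$$

*(b) There is a universal $c>0$ such that, whenever $LT\ge1$, Assumptions 1 and 2 admit*

- *a linear loss with $B^\star(1/240)+1\ge c\,\kappa^2d$;*
- *a convex loss with $B^\star(1/240)+1\ge c\,\kappa d$;*
- *a loss with $B^\star(1/240)+1\ge c\,d$.*

*These bounds hold even if all agents have the same loss and exact gradients.* □

The convex bound needs no decay of the Hessian spectrum. It says that, in the worst case, the optimal number of bits per parameter for the entire run is proportional to the relative distance $\kappa$.

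## III. A Worked Example

We illustrate the bounds analytically and report no simulations. Consider a two-layer network of width $W$,

$$F(\mathbf x;\mathbf a)=W^{-1/2}\sum\nolimits_{i=1}^Wc_i\,\varphi(\langle\mathbf x^{(i)},\mathbf a\rangle),$$

with fixed signs $c_i$, inputs $\|\mathbf a\|\le1$, and a $C^2$ activation satisfying $|\varphi'|,|\varphi''|\le1$. Suppose each sample loss is a convex $C^2$ function of $F$ whose first two derivatives are bounded by $1$, as for the logistic loss.

Here $\|\nabla F\|\le1$. The Hessian of $F$ is block diagonal, with $W$ blocks of rank at most one and norm at most $W^{-1/2}$. We may therefore take

$$G=1,\qquad L=\tau=2,\qquad \lambda=W^{-1/2}.$$

Let $\sigma=1$ and $W\ge T^2\ge1$, so that $\Lambda\le e$. Theorem 2.3(a) gives $\mathrm{Err}\le\epsilon$ with $O(T^4/\epsilon^2)$ bits in total. This count is independent of the width, the input dimension, the number of samples and the number of agents. By contrast, for a unit input and a non-affine activation, $\nabla^2F$ has nuclear norm of order $\sqrt W$ at initialization.

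## IV. Conclusions

For reproducing federated training from a Gaussian initialization, signs of random projections have the optimal dependence on the model dimension, instance by instance. That dependence is determined by the noise sensitivity of the gradients, and it is $\Theta(\sqrt d)$ in the worst case for convex losses.

The guarantee concerns laws over a finite horizon, and its constants grow exponentially with $\lambda T$. The benchmark excludes protocols that exploit a basis known in advance, as well as protocols that seek only a good loss value. We do not know whether the change in accuracy from $\epsilon$ to $\sqrt\epsilon$ in Theorem 2.2 is necessary.

## Appendix

Write $\rho=\cos\theta$. Assumption 2 gives $\|\nabla f\|\le G$, so $\|\mathbf w_t-\mathbf w_0\|\le R$. Let $\mathbf w_t'$ be the gradient flow started at $\mathbf w_0^\theta$. The Gaussian pair $(\mathbf w_0,\mathbf w_0^\theta)$ is exchangeable, so $\mathbf w_t'$ has the same law as $\mathbf w_t$.

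**Lemma A.1.**

*(a) If $\mathbf u$ is uniform on the unit sphere of $\mathbb R^m$, then $\mathbb Ee^{\langle\mathbf h,\mathbf u\rangle}\le e^{\|\mathbf h\|^2/(2m)}$.*

*(b) If $Y_1,\dots,Y_{2^B}$ satisfy $\mathbb Ee^{sY_i}\le e^{s^2/2}$ for all real $s$, then $\mathbb E\max_iY_i^2\le3(B+1)$.*

*Proof.* The odd moments of $u_1$ vanish, and

$$\mathbb Eu_1^{2j}=\frac{(2j-1)!!}{m(m+2)\cdots(m+2j-2)}\le\frac{(2j-1)!!}{m^j}.$$

Summing the exponential series gives (a). For (b), averaging the hypothesis over $s\sim\mathcal N(0,1/2)$ gives $\mathbb Ee^{Y_i^2/4}\le\sqrt2$. By Jensen's inequality, $\mathbb E\max_iY_i^2\le4\ln(2^B\sqrt2)\le3(B+1)$. ∎

**Proof of Lemma 2.1.** Condition on the past and on all $\boldsymbol\delta_j$. Let $\mathbf e_j=\boldsymbol\delta_j/\|\boldsymbol\delta_j\|$, or any fixed unit vector if $\boldsymbol\delta_j=\mathbf 0$. Write $\mathbf v_j=a_j\mathbf e_j+\mathbf v_j^\perp$ with $\mathbf v_j^\perp\perp\mathbf e_j$. Then $(a_j,b_j)$ is independent of $\mathbf v_j^\perp$, and

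$$\mathbb E[b_ja_j]=\sqrt{2/\pi}\,\|\boldsymbol\delta_j\|/D.$$

Draw fresh independent $a_j'\sim\mathcal N(0,1)$ and decompose

$$b_j\mathbf v_j=(b_ja_j-a_j')\mathbf e_j+(b_j\mathbf v_j^\perp+a_j'\mathbf e_j).$$

The second terms are independent standard Gaussian vectors. Define $\mathbf z_k$ and $\mathbf g_k$ as the sums of the first and second terms, respectively, multiplied by $\sqrt{\pi/2}\,D/M$. The law of $\mathbf g_k$ and the mean of $\mathbf z_k$ follow.

The first terms are independent across $j$, and $\mathbb E(b_ja_j-a_j')^2=2$. Hence $\mathbb E\|\mathbf z_k\|^2\le D^2+\pi D^2/M$. ∎

**Proof of Theorem 2.1.**

*The coupling.* Let $\mathcal F_k$ be generated by $\mathbf w_0$ and all variables of the rounds before $k$, including the auxiliary variables of Lemma 2.1. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Each $\mathbf g_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. Thus $\mathbf g_k,\dots,\mathbf g_{K-1}$ are i.i.d. and jointly independent of $\mathcal F_k$.

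In Definition 1, we may therefore take $\sigma\sin\theta\,\boldsymbol\xi=\sum_{i<K}\mathbf g_i$. Set

$$\mathbf y=\mathbf w_0^\theta,\qquad \mathbf p_k=\sum\nolimits_{i<k}\mathbf z_i,\qquad \mathbf q_t=\rho(\mathbf w_t-\mathbf w_0).$$

Then $\mathbf q_t$ is $\mathcal F_0$-measurable, and

$$\mathbf y+\mathbf q_t=\mathbf w_t^\theta,\qquad \mathbf y+\mathbf p_k=\mathbf x_k+\sum\nolimits_{i\ge k}\mathbf g_i.$$

Given $\mathcal F_k$, the vectors $\mathbf y+\mathbf p_k$ and $\tilde{\mathbf x}_k$ thus have the same law.

*One round.* After $s$ local steps, an agent is within $\alpha Gs$ of $\tilde{\mathbf x}_k$. The slots represent all agents equally on average. Lemma 2.1 and smoothness therefore give

$$\mathbb E_k\mathbf z_k=-\eta\,\mathbb E_k\nabla f(\mathbf y+\mathbf p_k)+\boldsymbol\beta_k,\qquad \|\boldsymbol\beta_k\|\le LG\eta^2/2.\tag{A.1}$$

Also, $\dot{\mathbf q}_t=-\nabla f(\mathbf y+\mathbf q_t)+\mathbf r_t$ and $\|\dot{\mathbf q}_t\|\le G$. With $I_k=[k\eta,(k+1)\eta]$, this implies

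$$\mathbf q_{(k+1)\eta}-\mathbf q_{k\eta}=-\eta\nabla f(\mathbf y+\mathbf q_{k\eta})+\int_{I_k}\mathbf r_t\,dt+\boldsymbol\beta_k',\qquad \|\boldsymbol\beta_k'\|\le LG\eta^2/2.\tag{A.2}$$

The left side of (A.2) is unchanged by $\mathbb E_k$. Put $\mathbf d_k=\mathbf p_k-\mathbf q_{k\eta}$ and $H(\mathbf x)=\mathbf x-\eta\nabla f(\mathbf x)$. Combining (A.1) and (A.2),

$$\mathbb E_k\mathbf d_{k+1}=\mathbb E_k\Big[H(\mathbf y+\mathbf p_k)-H(\mathbf y+\mathbf q_{k\eta})+\boldsymbol\beta_k-\boldsymbol\beta_k'-\int_{I_k}\mathbf r_t\,dt\Big].$$

Almost everywhere, the Jacobian of $H$ is symmetric with spectrum in $[1-\eta L,1+\eta\lambda]$. Since $\eta L=LT/K\le1$, the map $H$ is $(1+\eta\lambda)$-Lipschitz. Furthermore, $\mathbf d_{k+1}-\mathbb E_k\mathbf d_{k+1}=\mathbf z_k-\mathbb E_k\mathbf z_k$. By orthogonality,

$$\|\mathbf d_{k+1}\|_{L^2}^2\le\big((1+\eta\lambda)\|\mathbf d_k\|_{L^2}+c_k\big)^2+(1+\pi)D^2,$$

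where $c_k=LG\eta^2+\int_{I_k}\|\mathbf r_t\|_{L^2}\,dt$.

*Summation.* For nonnegative numbers, $\sqrt{(a+b)^2+v^2}\le a+\sqrt{b^2+v^2}$. Induction from $\mathbf d_0=\mathbf 0$ then gives

$$\|\mathbf d_k\|_{L^2}\le(1+\eta\lambda)^k\Big(\sum_{i<k}c_i+D\sqrt{(1+\pi)k}\Big)\le\Lambda\Big(\chi(\theta)+\frac{4R}{\sqrt K}\Big).\tag{A.3}$$

The last step uses $\int_0^T\|\mathbf r_t\|_{L^2}\,dt\le\chi(\theta)$, $D=R/K$, and $KLG\eta^2=LTR/K\le R/\sqrt K$.

Next, $\dot{\mathbf w}_t^\theta=-\nabla f(\mathbf w_t^\theta)+\mathbf r_t$. Convexity of $f+\frac\lambda2\|\cdot\|^2$ gives, for almost every $t$,

$$\frac d{dt}\|\mathbf w_t^\theta-\mathbf w_t'\|\le\lambda\|\mathbf w_t^\theta-\mathbf w_t'\|+\|\mathbf r_t\|.$$

Hence $\|\mathbf w_t^\theta-\mathbf w_t'\|_{L^2}\le\Lambda\chi(\theta)$. For $k=\lfloor t/\eta\rfloor$, we conclude that

$$\mathcal W_2(\tilde{\mathbf x}_k,\mathbf w_t)\le\|\mathbf y+\mathbf p_k-\mathbf w_t'\|_{L^2}\le\|\mathbf d_k\|_{L^2}+\Lambda\chi(\theta)+R/K.$$

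Together with (A.3), this proves (4).

For FedAvg, repeat the argument with $\rho=1$, $\mathbf g_k=\mathbf 0$ and $\mathbf r_t=\mathbf 0$, taking $\mathbf z_k$ to be the averaged uncompressed update. ∎

**Proof of Lemma 2.2.** Take a code with $B=B^\star(\epsilon)$ bits that is $\epsilon$-accurate at time $t$. Draw $\mathbf Q$ from Haar measure, independently of $\Omega$. The flow for $f(\mathbf Q\,\cdot)$, multiplied by $\mathbf Q$, has the law of $\mathbf w_t$. By convexity of $\mathcal W_2^2$ under mixtures, $\mathcal W_2(\mathbf Q\hat{\mathbf x},\mathbf w_t)\le\epsilon R$.

Let $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\mathbf I_d)$ be independent of $(\mathbf Q,\Omega)$. We have $\mathbb E\big|\|\boldsymbol\zeta\|-\sqrt d\big|\le\mathbb E\big|\|\boldsymbol\zeta\|^2-d\big|/\sqrt d\le\sqrt2$. Since $\|\mathbf w_t-\mathbf w_0\|\le R\le\sigma\sqrt d$ and $\epsilon\le1$, it follows that

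$$\|\hat{\mathbf x}\|_{L^2}\le3\sigma\sqrt d,\qquad \mathbb E\big|\|\hat{\mathbf x}\|-\sigma\sqrt d\big|\le\sqrt2\,\sigma+2R.\tag{A.4}$$

Fix a $1$-Lipschitz function $\phi$, which we may take smooth by mollification. The vector $\mathbf Q\boldsymbol\zeta$ is standard Gaussian and independent of $(\mathbf Q,\Omega)$. Therefore

$$\mathbb E\phi(\mathbf w_t^\theta)-\mathbb E\phi(\mathbf w_t)\le2\epsilon R+\mathbb E\big[\phi\big(\mathbf Q(\rho\hat{\mathbf x}+\sigma\sin\theta\,\boldsymbol\zeta)\big)-\phi(\mathbf Q\hat{\mathbf x})\big].\tag{A.5}$$

*Replacing the noise by a rotation.* For each codeword $\mathbf c_i=X(i,\Omega)$, let $\mathbf c_i'$ be the component of $\boldsymbol\zeta$ orthogonal to $\mathbf c_i$, rescaled to length $\|\mathbf c_i\|$. If $\mathbf c_i=\mathbf 0$, assign it any fixed direction and put $\mathbf c_i'=\mathbf 0$. Let $\zeta_\parallel$ be the coordinate of $\boldsymbol\zeta$ along $\hat{\mathbf x}=\mathbf c_\iota$. It is standard normal, because $\hat{\mathbf x}$ is independent of $\boldsymbol\zeta$. The triangle inequality gives

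$$\|\sigma\boldsymbol\zeta-\mathbf c_\iota'\|\le2\sigma|\zeta_\parallel|+\sigma\big|\|\boldsymbol\zeta\|-\sqrt d\big|+\big|\|\hat{\mathbf x}\|-\sigma\sqrt d\big|.$$

By (A.4), replacing $\sigma\boldsymbol\zeta$ by $\mathbf c_\iota'$ in (A.5) costs at most $\theta(4.5\sigma+2R)$.

*A fixed codeword.* Condition on $(\Omega,\boldsymbol\zeta)$, and let $\mathbf c_i(s)=\cos s\,\mathbf c_i+\sin s\,\mathbf c_i'$. Define $Y_i$ by

$$\phi(\mathbf Q\mathbf c_i(\theta))-\phi(\mathbf Q\mathbf c_i)=\int_0^\theta\big\langle\nabla\phi(\mathbf Q\mathbf c_i(s)),\mathbf Q\dot{\mathbf c}_i(s)\big\rangle\,ds=\frac{\theta\|\mathbf c_i\|}{\sqrt{d-1}}\,Y_i,$$

with $Y_i=0$ if $\mathbf c_i=\mathbf 0$. The vectors $\mathbf c_i(s)$ and $\dot{\mathbf c}_i(s)$ are orthogonal, and both have length $\|\mathbf c_i\|$. Given $\mathbf Q\mathbf c_i(s)$, the vector $\mathbf Q\dot{\mathbf c}_i(s)$ is therefore uniform on the sphere of radius $\|\mathbf c_i\|$ in the orthogonal hyperplane. Jensen's inequality in $s$ and Lemma A.1(a) give $\mathbb Ee^{uY_i}\le e^{u^2/2}$ for every real $u$.

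*The selected codeword.* We have $|Y_\iota|\le\max_i|Y_i|$. By Cauchy–Schwarz, (A.4) and Lemma A.1(b),

$$\mathbb E\big[\phi(\mathbf Q\mathbf c_\iota(\theta))-\phi(\mathbf Q\mathbf c_\iota)\big]\le\frac{3\sigma\theta\sqrt d}{\sqrt{d-1}}\sqrt{3(B+1)}\le7.5\,\sigma\theta\sqrt{B+1}.$$

The right side of (A.5) is thus at most

$$2\epsilon R+\theta\big(12\sigma\sqrt{B+1}+2R\big)\le2\epsilon R+13\,\sigma\theta\sqrt{B+1+R^2/\sigma^2}.$$

Taking the supremum over $\phi$ completes the proof. ∎

**Proof of Lemma 2.3.** Let $\Delta(t)=\mathbb Ef(\mathbf w_t^\theta)-\mathbb Ef(\mathbf w_t)$. The two initial laws agree, so $\Delta(0)=0$. Since $\dot{\mathbf w}_t^\theta=-\rho\nabla f(\mathbf w_t)$,

$$\Delta'(t)=\mathbb E\|\nabla f(\mathbf w_t)\|^2-\rho\,\mathbb E\langle\nabla f(\mathbf w_t^\theta),\nabla f(\mathbf w_t)\rangle.$$

Expanding $\|\mathbf r_t\|^2$ and using $\rho^2\le1$ gives

$$\mathbb E\|\mathbf r_t\|^2\le\mathbb E\|\nabla f(\mathbf w_t^\theta)\|^2-\mathbb E\|\nabla f(\mathbf w_t)\|^2+2\Delta'(t).$$

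Put $V=\sup_t\mathcal W_1(\mathbf w_t^\theta,\mathbf w_t)$. The function $\|\nabla f\|^2$ is $2LG$-Lipschitz, and $f$ is $G$-Lipschitz. Integrating in $t$,

$$\int_0^T\mathbb E\|\mathbf r_t\|^2\,dt\le2LGTV+2\Delta(T)\le2G(1+LT)V.$$

Multiplying by $T$ proves the lemma. ∎

**Proof of Theorem 2.2.** The hypotheses imply those of Theorem 2.1. By (3) and $B\ge2B^+(\epsilon)/\epsilon^2$, we have $\sigma\theta\sqrt{B^+(\epsilon)}\le\sqrt2\,\epsilon R$. Inequality (6) then gives $\chi(\theta)^2\le41(1+LT)\epsilon R^2$. Substitute this and $K\ge1/\epsilon$ into (4), and use $2\sqrt{41}+5<18$. ∎

**Proof of Corollary 2.1.** Assume statement 1. By (6), the limit superior in statement 2 is at most $2R\sqrt{(1+LT)\epsilon}$ for every $\epsilon\in(0,1]$, so it is zero.

Assume statement 2. Choose $K$ large and independent of $d$, and take $M=\lceil C\Psi(d)\rceil$ with $C$ large. By (3), $\theta\sqrt{\Psi(d)}$ is uniformly small, and (4) gives statement 3.

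Statement 3 implies statement 1 by (5). ∎

**Proof of Theorem 2.3(a).** Define

$$\Gamma^2=T\int_0^T\mathbb E\|\nabla f(\mathbf w_t')-\nabla f(\mathbf w_t)\|^2\,dt,\qquad U=\Gamma+(1-\rho)R.$$

Let $u_t=\|\nabla f(\mathbf w_t')-\rho\nabla f(\mathbf w_t)\|_{L^2}$. Then $(T\int_0^Tu_t^2\,dt)^{1/2}\le U$ and $\|\mathbf w_t^\theta-\mathbf w_t'\|_{L^2}\le\int_0^Tu_s\,ds\le U$. Hence $\|\mathbf r_t\|_{L^2}\le u_t+LU$, and so

$$\chi(\theta)\le(1+LT)\big(\Gamma+(1-\rho)R\big).$$

By (3) and (4), it remains to show that $\Gamma\le2R\sqrt{A/B}$.

*General losses.* The flow map $\Phi_t$ is $\Lambda$-Lipschitz, and $\|\mathbf w_0^\theta-\mathbf w_0\|_{L^2}\le\sigma\theta\sqrt d$. Thus $\Gamma\le LT\Lambda\sigma\theta\sqrt d$, and (3) applies.

*Bounded Frobenius norm.* The Jacobian of $\nabla f\circ\Phi_t$ has Frobenius norm at most $\tau\Lambda$. Consider the arc $s\mapsto\cos s\,\mathbf w_0+\sigma\sin s\,\boldsymbol\xi$. At each $s$, its velocity has law $\mathcal N(\mathbf 0,\sigma^2\mathbf I_d)$ and is independent of its position. The derivative of $\nabla f\circ\Phi_t$ along the arc therefore has $L^2$ norm at most $\sigma\tau\Lambda$. Integrating over $[0,\theta]$ gives $\Gamma\le\tau T\Lambda\sigma\theta$, and (3) applies.

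*Convex losses.* Put $\mathbf a=\mathbf w_0-\mathbf w_0'$, $\mathbf u=\mathbf w_T-\mathbf w_0$ and $\mathbf u'=\mathbf w_T'-\mathbf w_0'$. Cocoercivity of $\nabla f$ gives

$$\begin{aligned}\int_0^T\|\nabla f(\mathbf w_t)-\nabla f(\mathbf w_t')\|^2\,dt&\le L\int_0^T\langle\nabla f(\mathbf w_t)-\nabla f(\mathbf w_t'),\mathbf w_t-\mathbf w_t'\rangle\,dt\\&=\frac L2\big(\|\mathbf a\|^2-\|\mathbf a+\mathbf u-\mathbf u'\|^2\big)\\&\le-L\langle\mathbf a,\mathbf u-\mathbf u'\rangle.\end{aligned}$$

By exchangeability and $\mathbb E[\mathbf w_0'\mid\mathbf w_0]=\rho\mathbf w_0$,

$$\mathbb E\langle\mathbf a,\mathbf u-\mathbf u'\rangle=2(1-\rho)\,\mathbb E\langle\mathbf w_0,\mathbf u\rangle.$$

Using $\|\mathbf u\|\le R$, $\sigma\sqrt d=R/\kappa$ and (3), we obtain

$$\Gamma^2\le2LT(1-\rho)R\sigma\sqrt d\le4R^2\,\frac{LT\kappa d}B.\qquad\blacksquare$$

**Proof of Theorem 2.3(b).** Take $f_n=f$, $h_n=\nabla f$ and $\epsilon=1/240$.

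*A linear loss.* Let $f(\mathbf x)=-G\langle\mathbf e_1,\mathbf x\rangle$, where $\mathbf e_1$ is the first coordinate vector. Then $\mathbf w_T=\mathbf w_0+R\mathbf e_1$. For any $B$-bit code and Haar $\mathbf Q$, apply Lemma A.1 to the variables $\sqrt d\,\langle\mathbf e_1,\mathbf Q\mathbf c_i\rangle/\|\mathbf c_i\|$. With Cauchy–Schwarz, this gives

$$\mathbb E\langle\mathbf e_1,\mathbf Q\hat{\mathbf x}\rangle\le\|\hat{\mathbf x}\|_{L^2}\sqrt{3(B+1)/d}.\tag{A.6}$$

If the code is $\epsilon$-accurate at time $T$, the left side is at least $(1-\epsilon)R$. By (A.4), $B^\star(\epsilon)+1\ge\kappa^2d/28$.

For the claim made after Theorem 2.1, subtract the prescribed starting point from each codeword. The left side of (A.6) is then at least $R/2$, while $\|\hat{\mathbf x}\|_{L^2}\le3R/2$. Hence $B+1\ge d/27$.

The linear loss proves all three bounds when $\kappa$ exceeds a fixed constant $\kappa_0>0$. From now on, assume $\kappa\le\kappa_0$ with $\kappa_0$ sufficiently small.

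*A criterion.* Suppose $\nabla f$ is $(1/T)$-Lipschitz and bounded by $G$, and that for some $\theta\le1/2500$,

$$\mathbb E\|\nabla f(\mathbf w_0^\theta)-\nabla f(\mathbf w_0)\|^2\ge0.64\,G^2.\tag{A.7}$$

Then $\|\mathbf r_0\|_{L^2}\ge3G/4$. Both $\mathbf w_t$ and $\mathbf w_t^\theta$ move at speed at most $G$, so $\|\mathbf r_t\|_{L^2}\ge G(3/4-2t/T)$. Integrating over $[0,3T/8]$ gives $\chi(\theta)^2\ge R^2/15$.

Inequality (6), with smoothness constant $1/T$, now yields $B^+(\epsilon)\ge R^2/(1560\,\sigma\theta)^2$. The term $R^2/\sigma^2$ is at most half of this bound. Hence

$$B^\star(\epsilon)+1\ge\frac{\kappa^2d}{2\cdot1560^2\,\theta^2}.\tag{A.8}$$

It remains to verify (A.7) with $\theta^2=O(\kappa^2)$ for a general loss, and with $\theta^2=O(\kappa)$ for a convex loss.

*A non-convex loss.* Let $\omega=\sqrt d/R$ and

$$f(\mathbf x)=\frac1{T\omega^2}\sum\nolimits_{i=1}^d\cos(\omega x_i).$$

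Its gradient is $(1/T)$-Lipschitz and bounded by $G$. Since $\omega\sigma=1/\kappa$, the Gaussian characteristic function shows that the left side of (A.7) equals

$$G^2\big(1-e^{-(1-\rho)/\kappa^2}+e^{-(1+\rho)/\kappa^2}-e^{-2/\kappa^2}\big)\ge G^2\big(1-e^{-(1-\rho)/\kappa^2}\big).$$

Take $\theta^2=8\kappa^2$. Then $1-\rho\ge\theta^2/4=2\kappa^2$, so (A.7) holds. By (A.8), $B^\star(\epsilon)+1\ge cd$.

*A convex loss.* We may assume $\kappa d\ge1$, since the bound is otherwise trivial. Set

$$m=\lfloor1/(16\kappa)\rfloor,\qquad J=\lfloor d/m\rfloor\ge\frac d{2m},\qquad \ell=R/\sqrt J.$$

Then $\ell\sqrt m/\sigma\le\sqrt2\,\kappa m<0.09$.

Let $\mathcal A$ be a maximal set of unit vectors in $\mathbb R^m$ with pairwise distances at least $1$, and let $P=\ell\operatorname{conv}\mathcal A$. Split the first $Jm$ coordinates into blocks $\mathbf x^{(1)},\dots,\mathbf x^{(J)}$, and define

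$$f(\mathbf x)=\frac1T\sum_{i=1}^J\max_{\mathbf u\in P}\Big(\langle\mathbf u,\mathbf x^{(i)}\rangle-\frac12\|\mathbf u\|^2\Big).$$

This function is convex. Its gradient in block $i$ is $\Pi_P(\mathbf x^{(i)})/T$, where $\Pi_P$ is the Euclidean projection onto $P$. Thus $\nabla f$ is $(1/T)$-Lipschitz and bounded by $\ell\sqrt J/T=G$. We show that corresponding blocks of $\mathbf w_0$ and $\mathbf w_0^\theta$ usually project to different vertices of $P$.

Let $\gamma=\mathcal N(\mathbf 0,\sigma^2\mathbf I_m)$. For $\mathbf a\in\mathcal A$, define

$$C_{\mathbf a}=\{\mathbf z:\langle\mathbf z,\mathbf a\rangle\ge\langle\mathbf z,\mathbf a'\rangle\text{ for all }\mathbf a'\in\mathcal A\},\qquad E_{\mathbf a}=\ell\mathbf a+C_{\mathbf a}.$$

The set $E_{\mathbf a}$ consists of the points that project to $\ell\mathbf a$, so these sets are disjoint. The cones $C_{\mathbf a}$ cover $\mathbb R^m$. A change of variables and Jensen's inequality give

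$$\begin{aligned}\sum_{\mathbf a}\gamma(E_{\mathbf a})&=\sum_{\mathbf a}\int_{C_{\mathbf a}}e^{-\ell\langle\mathbf a,\mathbf z\rangle/\sigma^2-\ell^2/(2\sigma^2)}\,d\gamma(\mathbf z)\\&\ge\int e^{-\ell\|\mathbf z\|/\sigma^2-\ell^2/(2\sigma^2)}\,d\gamma(\mathbf z)\ \ge\ e^{-\ell\sqrt m/\sigma-\ell^2/(2\sigma^2)}\ \ge\ 0.9.\end{aligned}$$

Both blocks therefore project to vertices with probability at least $0.8$.

By maximality of $\mathcal A$, every $\mathbf z\in C_{\mathbf a}$ satisfies $\langle\mathbf z,\mathbf a\rangle\ge\|\mathbf z\|/2$. Lemma A.1(a) and Chernoff's bound give $\gamma(C_{\mathbf a})\le e^{-m/8}$. Since $\mathbf a$ lies in the convex cone $C_{\mathbf a}$, we also have $E_{\mathbf a}\subseteq C_{\mathbf a}$.

We now use Gaussian hypercontractivity [21] in the following form: two $\rho$-correlated Gaussian vectors with law $\gamma$ both lie in a measurable set $E$ with probability at most $\gamma(E)^{2/(1+\rho)}$. Since $(1-\rho)/(1+\rho)=\tan^2(\theta/2)\ge\theta^2/4$, the two blocks project to the same vertex with probability at most

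$$\sum_{\mathbf a}\gamma(E_{\mathbf a})^{2/(1+\rho)}\le\max_{\mathbf a}\gamma(E_{\mathbf a})^{(1-\rho)/(1+\rho)}\le e^{-m\theta^2/32}.$$

Choose $\theta^2=64/m\le2048\,\kappa$. The two projections are then distinct vertices with probability at least $0.8-e^{-2}>0.64$. Distinct vertices are at least $\ell$ apart, so summing over the $J$ blocks proves (A.7). By (A.8), $B^\star(\epsilon)+1\ge c\,\kappa d$. ∎
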